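# The Exact Worst-Case Risk of Mixing Real and Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shidani et al. (2026) bound the risk of a Lipschitz predictor trained on $N$ real samples together with a synthetic distribution that receives weight $\lambda$. Their bound involves the Wasserstein distance $W$ between the two distributions, the intrinsic dimension $d$, and the best risk $R^\star$ in the class. Under the same assumptions, we determine the worst-case excess risk up to constant factors, jointly in $\lambda$, $N$, $W$ and $R^\star$, for every $d>0$. We treat both arbitrary and convex hypothesis classes, and the two answers differ. In the noiseless case with equal weights, the earlier rate $(W+1/N)^{2/(d+2)}$ becomes $W^2$. The formulas identify all rate-optimal synthetic-to-real ratios. They also show that, in the worst case, mixing improves on the better single source by at most a constant factor. For $d>2$, no algorithm with values in the class does better. The upper bound extends to domain shift.

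## 1 INTRODUCTION

When real observations are scarce, a common remedy is to add samples from a generative model. These samples restrain overfitting, but they also pull the predictor towards the errors of the generator. One must therefore decide how much weight to give them.

Shidani et al. (2026) study this decision for Lipschitz hypotheses and smooth, strongly convex losses. Their main result (Theorem 3.1 there) concerns the minimizer $h_S$ of the mixed loss. With the structural constants held fixed, and for sufficiently small $1/N$, $R^\star$ and $W$, it reads

$$
\mathbb E\, r(h_S)\lesssim R^\star+\lambda W+(1-\lambda)\Delta^{2/(d+2)},\qquad \Delta=\frac{R^\star}{\lambda}+\frac1{\lambda N}+W. \tag{1}
$$

If $R^\star>0$, this does not show that the excess risk vanishes, even with a perfect generator and unlimited real data. It also comes without a lower bound, so its minimizer in $\lambda$ need not be a good weight. Other work gives Wasserstein upper bounds with an additive mismatch term (Abeykoon et al., 2026; Qi et al., 2026), or precise results for particular models (Jain et al., 2024; Li and Zou, 2026). Appendix F reviews this literature. To our knowledge, it leaves the following question open:

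> *For each mixing weight, how large can the excess risk of the mixed-loss minimizer actually be?*

We answer it with matching upper and lower bounds. The upper bounds replace algorithmic stability by two multiscale inequalities for the real sample and a transport inequality for the square root of the loss. The lower bounds are scalar least-squares problems.

The table shows some special cases for $d>2$. The uniform convergence column is the standard estimate $\lambda W+(1-\lambda)N^{-1/d}$ for Lipschitz losses.

| Regime | Bound (1) | Uniform convergence | Exact order |
|---|---|---|---|
| $R^\star>0$ fixed, $\lambda=\frac12$ | $1$ | $W+N^{-1/d}$ | $W+N^{-1/d}$ |
| $R^\star=0$, $\lambda=\frac12$ | $(W+1/N)^{2/(d+2)}$ | $W+N^{-1/d}$ | $W^2$ |
| $R^\star=0$, best $\lambda$ | $W$ | $\min\{W,N^{-1/d}\}$ | $\min\{W^2,N^{-2/d}\}$ |
| convex class, $R^\star>0$ fixed, $W=0$, $\alpha=1-\lambda\le N^{-1/d}$ | $1$ | $\alpha N^{-1/d}$ | $\alpha(\alpha/N)^{1/(d+1)}$ |

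**Contribution.**

- We prove excess risk bounds that imply (1) and are polynomially smaller in the regimes above. They hold for all $N$, $W$ and $\lambda\in[0,1]$, and they allow the generator to depend on the real sample (Section 3).
- We match these bounds from below at every weight and in every dimension, including the logarithm at $d=2$. For $d>2$, the optimized rate is minimax among all algorithms with values in the class (Section 4).
- We extend the upper bound to domain shift (Section 5) and describe all rate-optimal weights (Section 6).

## 2 MOTIVATION: NOISELESS LEAST SQUARES

Let a data point be $x=(z,y)$, let the hypotheses be real $L$-Lipschitz functions of $z$, and use the loss $(h(z)-y)^2$. Write $r$ and $r'$ for the real and synthetic risks. The function $|h(z)-y|$ is $\sqrt{1+L^2}$-Lipschitz in $x$. Minkowski's inequality along an optimal coupling gives

$$\big|\sqrt{r(h)}-\sqrt{r'(h)}\big|\le \sqrt{1+L^2}\,W .$$

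Suppose that $r(h^\star)=0$ and $\lambda>0$. No hypothesis fits the real sample better than $h^\star$, so the mixed-loss minimizer satisfies $r'(h_S)\le r'(h^\star)$. Applying the last display twice gives

$$r(h_S)\le 4(1+L^2)W^2 .$$

Neither the dimension nor the sample size appears. When $R^\star>0$, a hypothesis can improve on $h^\star$ by fitting the noise in the sample, and this gain can pay for errors elsewhere. The general problem is to find how large the gain is and how much population error it can pay for.

## 3 GENERALIZATION ERROR

Let $\mathcal X$ and $\mathcal Y$ be separable Hilbert spaces. The real and synthetic distributions $p,p'$ on $\mathcal X$ have finite second moments, and $W=\mathcal W_2(p,p')$. The sample $S=(x_1,\dots,x_N)$ is i.i.d. from $p$. For a class $\mathcal H$ of maps $\mathcal X\to\mathcal Y$, put

$$
r(h)=\mathbb E_{p}\,\ell(h,x),\qquad \mathcal L_S(h)=\frac1N\sum_{i=1}^N\ell(h,x_i),\qquad \mathcal R_\lambda(h,S)=(1-\lambda)\mathcal L_S(h)+\lambda\,\mathbb E_{p'}\ell(h,x).
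$$

Let $h^\star$ minimize $r$ over $\mathcal H$, and let $h_S$ be any measurable choice of minimizer of $\mathcal R_\lambda(\cdot,S)$. Write $R^\star=r(h^\star)$ and $\mathcal E(h)=r(h)-R^\star$.

### 3.1 Sharp Bounds For The Mixed Loss

The assumptions are those of Shidani et al. (2026).

**Assumption 3.1.** Every $h\in\mathcal H$ is $L$-Lipschitz, and $\mathcal H$ has diameter at most $D$ in $L^\infty(p)$.

**Assumption 3.2.** We have $\ell(h,x)=c(h(x),x)$, where $c:\mathcal Y\times\mathcal X\to[0,\infty)$ is jointly $M$-smooth and each $c(\cdot,x)$ is $m$-strongly convex.

**Assumption 3.3.** There are $d,C,\bar\delta>0$ such that $p(B_\delta(x))\ge C\delta^d$ for all $x\in\operatorname{supp}p$ and $\delta\le\bar\delta$.

The bounds involve three scales, for the noise, the mismatch and the sampling resolution:

$$
\sigma=\sqrt{R^\star},\qquad w=\Lambda W,\qquad \eta=\Lambda (CN)^{-1/d},\qquad\text{where }\Lambda=\sqrt{M(1+L^2)/2}.
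$$

Assumption 3.3 stays true if we multiply $\bar\delta$ by any $a\ge1$ and $C$ by $a^{-d}$. We use this to normalize the pair $(C,\bar\delta)$ so that

$$\Lambda\bar\delta\ge\sigma+\sqrt{M/2}\,D. \tag{2}$$

For bounded $R^\star$, this changes $C$ only by a constant factor. Set

$$b=w(\sigma+w),\qquad \gamma=\frac{1-\lambda}{\lambda}.$$

At $\lambda=0$, we read $\gamma$, $\gamma\sigma$ and $\gamma\sigma^2$ as $+\infty$. Define two rate functions:

| Range | $v(s)$ | $\phi(s)$ |
|---|---|---|
| $s\le\eta$ | $\eta^2$ | $s^{(d+2)/(d+1)}\eta^{d/(d+1)}$ |
| $s>\eta,\ d>2$ | $s\eta$ | $s\eta$ |
| $s>\eta,\ d=2$ | $s\eta\log(es/\eta)$ | $s\eta\log(es/\eta)$ |
| $s>\eta,\ d<2$ | $s^{2-d/2}\eta^{d/2}$ | $s^{4/(d+2)}\eta^{2d/(d+2)}$ |

**Theorem 3.1 (Mixed-data Excess Risk).** *Suppose that Assumptions 3.1–3.3 hold, normalized by (2). Let $N\ge1$ and $\lambda\in[0,1]$.*

*(a) With a constant depending only on $d$,*

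$$
\mathbb E\,r(h_S)-R^\star\lesssim\Psi(\lambda):=\min\big\{\lambda b+(1-\lambda)v(\sigma),\ \ b+\gamma\sigma^2\big\}.
$$

*(b) If $\mathcal H$ is convex, then with a constant depending only on $d$ and $M/m$,*

$$
\mathbb E\,r(h_S)-R^\star\lesssim\Psi_{\rm c}(\lambda):=\min\big\{\lambda b+(1-\lambda)(\eta^2+\phi(\sigma)),\ \ b+\gamma\sigma^2,\ \ b+\phi(\gamma\sigma)\big\}.
$$

*Both parts remain true when $p'$ is a random measure that depends arbitrarily on $S$, with $W^2=\mathbb E\,\mathcal W_2(p,p')^2$.*

The proof is in Appendix C. Part (a) does not use strong convexity, and the implied constants do not depend on the dimension of $\mathcal X$ or $\mathcal Y$. The last statement covers finite synthetic samples and generators trained on $S$.

To recover (1), fix the structural constants and let $R^\star,W\le1$. Then $b\lesssim W$, $v(\sigma)\lesssim1$, and

$$b+\gamma\sigma^2=\lambda b+(1-\lambda)(b+R^\star/\lambda).$$

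Hence $\Psi(\lambda)\lesssim\lambda W+(1-\lambda)\min\{1,\Delta\}$, and $\min\{1,\Delta\}\le\Delta^{2/(d+2)}$.

The exponent $(d+2)/(d+1)$ in part (b) has a simple interpretation. Place a Lipschitz spike of height $t$ at each real point. After dividing the mixed loss by $\lambda$, the spikes gain about $\gamma\sigma t$ on the real data and cost about $Nt^{d+2}$ on the synthetic data. These balance at $t=(\gamma\sigma/N)^{1/(d+1)}$.

The earlier theorem also has a stability statement. Its proof bounds the on-average replace-one constant, which equals the expected generalization gap, by a multiple of $\mathbb E\mathcal L_S(h_S)+\Delta^{2/(d+2)}$. The next bound is $O(\Delta)$ in the same regime.

**Corollary 3.2 (Generalization Gap).** *Under the assumptions of Theorem 3.1,*

$$\mathbb E[r(h_S)-\mathcal L_S(h_S)]\lesssim\Psi(\lambda)+\min\{R^\star,v(\sigma)\}.$$

## 4 LOWER BOUNDS

Fix $d>0$. We consider scalar least squares with covariates in $\mathbb R^{\lceil 2d\rceil}$, for which $m=2$ and $M=4$. Appendix D specifies constants $L,D,C,\bar\delta$ that depend only on $d$.

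Let $\mathfrak P(\sigma,W)$ be the set of such problems $(\mathcal H,p,p')$ that satisfy Assumptions 3.1–3.3 with these constants, and have $R^\star\le\sigma^2$ and $\mathcal W_2(p,p')\le W$. The functions $\Psi$ and $\Psi_{\rm c}$ are nondecreasing in $\sigma$ and $W$, so Theorem 3.1 holds uniformly over this set.

**Theorem 4.1 (Sharpness at Every Weight).** *Let $N\ge1$ and $\lambda,\sigma,W\in[0,1]$ with $\lambda+\sigma>0$. The following hold with constants depending only on $d$.*

*(a) There is a problem in $\mathfrak P(\sigma,W)$ on which every choice of minimizer has $\mathbb E\,\mathcal E(h_S)\gtrsim\Psi(\lambda)$.*

*(b) There is a problem in $\mathfrak P(\sigma,W)$ with convex $\mathcal H$ on which every choice of minimizer has $\mathbb E\,\mathcal E(h_S)\gtrsim\Psi_{\rm c}(\lambda)$.*

The case $\lambda=\sigma=0$ is excluded because $h^\star$ is then one of the minimizers. Together, Theorems 3.1 and 4.1 give

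$$
\sup_{\mathfrak P(\sigma,W)}\mathbb E\,\mathcal E(h_S)\asymp\Psi(\lambda),\qquad \sup_{\mathfrak P(\sigma,W),\ \mathcal H\text{ convex}}\mathbb E\,\mathcal E(h_S)\asymp\Psi_{\rm c}(\lambda).
$$

We can also bound other ways of combining the two sources.

**Theorem 4.2 (Arbitrary Algorithms).** *Let $N\ge1$ and $\sigma,W\in[0,1]$. Consider any possibly randomized algorithm that receives $(\mathcal H,p',S,\sigma,W)$ and returns $\hat h\in\mathcal H$. On some problem in $\mathfrak P(\sigma,W)$ with convex $\mathcal H$,*

$$\mathbb E\,\mathcal E(\hat h)\gtrsim\min\{b,\ \eta(\sigma+\eta)\}.$$

For $d>2$ we have $v(\sigma)\asymp\eta(\sigma+\eta)$, so this matches $\min_\lambda\Psi(\lambda)$. Both theorems are proved in Appendix D.

## 5 DOMAIN ADAPTATION

Suppose now that the test distribution is a third measure $p^\star$ with finite second moment and risk $r^\star$. In this section, let $\sigma^2=\min_{\mathcal H}r^\star$ and

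$$w_0=\Lambda\mathcal W_2(p^\star,p),\qquad w_1=\Lambda\mathcal W_2(p^\star,p'),\qquad b_i=w_i(\sigma+w_i).$$

**Theorem 5.1 (Excess Risk under Domain Shift).** *Suppose that Assumptions 3.1–3.3 hold, and that (2) holds with $\sigma+w_0$ in place of $\sigma$. With a constant depending only on $d$,*

$$
\mathbb E\,r^\star(h_S)-\min_{\mathcal H}r^\star\lesssim\min\big\{\lambda b_1+(1-\lambda)(b_0+v(\sigma)),\ \ b_1+\gamma(\sigma+w_0)^2\big\},
$$

*where the second entry is omitted at $\lambda=0$.*

The proof is in Appendix E. Unlike Theorem 5.2 of Shidani et al. (2026), this bound controls the excess risk and does not require $p'$ to be close to $p$. That matters when the generator imitates a target far from the source.

## 6 INSIGHTS FOR PRACTITIONERS

Both $\Psi$ and $\Psi_{\rm c}$ have the form

$$\psi(\lambda)=\min\{\lambda b+(1-\lambda)\bar v,\ b+q\}. \tag{3}$$

For arbitrary classes, $\bar v=v(\sigma)$ and $q=\gamma\sigma^2$. For convex classes, $\bar v=\eta^2+\phi(\sigma)$ and $q=\min\{\gamma\sigma^2,\phi(\gamma\sigma)\}$. By Theorem 4.1, the following properties of (3) hold, up to constants, for the worst-case risk itself.

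**The best ratio.** We have $\psi(0)=\bar v$, $\psi(1)=b$, and $\psi(\lambda)\ge\min\{b,\bar v\}$ for all $\lambda$. The synthetic-to-real ratio

$$\frac{\lambda}{1-\lambda}=\frac{\bar v}{b}$$

gives $\psi(\lambda)\le2b\bar v/(b+\bar v)\le 2\min\{b,\bar v\}$, so it is always rate-optimal.

**All good ratios.** If $b\ge\bar v$, then $\lambda b\le\psi(\lambda)\le\lambda b+\bar v$. A weight is then rate-optimal exactly when $\lambda\lesssim\bar v/b$. If $b\le\bar v$, note that $\psi(\lambda)-\min\{(1-\lambda)\bar v,q\}$ lies in $[0,b]$. A weight is then rate-optimal exactly when $\min\{(1-\lambda)\bar v,q\}\lesssim b$.

**When the generator helps.** For $d>2$, synthetic data improve the worst-case rate exactly when $W\ll(CN)^{-1/d}$. If $R^\star=0$, every sufficiently small positive weight is rate-optimal, so a crude upper bound on $W$ is enough to choose one.

**The U-shape.** An interior weight beats the better endpoint by at most a constant factor in the worst case. This is compatible with the U-shaped curves that Shidani et al. (2026) observe on particular datasets. A guarantee of a faster rate from mixing needs more structure than Assumptions 3.1–3.3.

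## 7 CONCLUSION

We have determined the worst-case excess risk of the mixed-loss minimizer at every weight and in every intrinsic dimension. Mismatch between the distributions costs $w(\sqrt{R^\star}+w)$, with no exponent depending on the dimension. The dimension enters only through the real sample. A natural next step is to find conditions on the generator's error under which an interior weight improves the rate.

## References

Abeykoon, C. S., Muia, M. N., and Goldstein, M. (2026). On the reliability of generative augmentation: a Wasserstein-based theoretical and empirical study. arXiv:2609.01410.

Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., and Vaughan, J. W. (2010). A theory of learning from different domains. *Machine Learning*, 79.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 97.

Blanchet, J., Kang, Y., and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.*, 56.

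Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.*, 42.

Dudley, R. M. (1969). The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40.

Hanneke, S. and Kpotufe, S. (2019). On the value of target data in transfer learning. *NeurIPS*.

Jain, A., Montanari, A., and Sasoglu, E. (2024). Scaling laws for learning with real and surrogate data. arXiv:2402.04376.

Li, J. and Zou, D. (2026). Learning with synthetic data via SGD in high-dimensional linear regression. arXiv:2609.09572.

Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *COLT*.

McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.*, 40.

Mendelson, S. (2015). Learning without concentration. *J. ACM*, 62.

Qi, Y., Dai, W., and Zhu, X. (2026). Synthetic data augmentation for functional data: Wasserstein risk bounds and diffusion-based conditional generation. arXiv:2610.34120.

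Rakhlin, A., Sridharan, K., and Tsybakov, A. B. (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23.

Redko, I., Habrard, A., and Sebban, M. (2017). Theoretical analysis of domain adaptation with optimal transport. *ECML PKDD*.

Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2010). Learnability, stability and uniform convergence. *JMLR*, 11.

Shidani, A., Farghly, T., Sun, Y., Ganjgahi, H., and Deligiannidis, G. (2026). Beyond real data: synthetic data through the lens of regularization. *AISTATS*. arXiv:2510.08095.

Srebro, N., Sridharan, K., and Tewari, A. (2010). Smoothness, low noise and fast rates. *NeurIPS*.

Wang, X. (2026). Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.

Weed, J. and Bach, F. (2019). Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25.

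Zhou, L., Dai, Z., Koehler, F., and Srebro, N. (2023). Uniform convergence with square-root Lipschitz loss. *NeurIPS*.

## A LIMITATIONS

Our results concern expected risk, and we treat stability only on average. The hard problems in Theorem 4.1 depend on the parameters, including $\lambda$, and a particular class may behave better. For $d\le2$ and $\sigma>\eta$, we determine the risk of the mixed-loss minimizer but do not decide whether another algorithm can beat it. We do not claim that Theorem 5.1 is sharp when $p^\star\ne p$.

## B OTHER NOTATIONS

Write $\alpha=1-\lambda$. Let $P$ and $P_N$ denote integration against $p$ and the empirical measure. We use $|\cdot|$ for Hilbert norms and $\|\cdot\|$ for the $L^2(p)$ norm. Put $\ell_h=\ell(h,\cdot)$, $\ell_\star=\ell_{h^\star}$ and $F_h=\ell_h-\ell_\star$. Let

$$\epsilon(t)=\min\{1,(\eta/t)^{d/2}\}.$$

The following facts are immediate from the table in Section 3. The functions $v,\phi$ are nondecreasing, while $v(s)/s^2$ and $\phi(s)/s^2$ are nonincreasing. Both $v$ and $\phi$ are homogeneous of degree two in $(s,\eta)$. Rescaling $s$ or $\eta$ by a constant therefore changes them by at most a constant factor. For $s\ge\eta$,

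$$s\eta\le\phi(s)\le v(s)\le s^2,\qquad s^2\epsilon(s)\le v(s). \tag{4}$$

For $s\ge\eta$ we also use $t_*(s)=(s^2\eta^d)^{1/(d+2)}\in[\eta,s]$. It satisfies

$$t_*(s)=s\,\epsilon(t_*(s)),\qquad t_*(s)^2\le\phi(s), \tag{5}$$

with equality in the second relation when $d<2$.

## C UPPER BOUNDS WITH MIXED REAL AND SYNTHETIC DATA

In this appendix, distances, diameters and Lipschitz constants refer to the metric $\Lambda|x-x'|$. Let $\Omega=\operatorname{supp}p$ and $\bar t=\Lambda\bar\delta$. Assumption 3.3 says that a ball of radius $t\le\bar t$ centred in $\Omega$ has mass at least $(t/\eta)^d/N$.

### C.1 Lemmata

**Lemma C.1 (Transport).** *For $h,h'\in\mathcal H$, the function $\sqrt{\ell_h}$ is 1-Lipschitz, and $|\sqrt{\ell_h}-\sqrt{\ell_{h'}}|\le\sqrt{M/2}\,D$ on $\Omega$. Moreover,*

$$\mathbb E_{p'}F_h\ge\tfrac12\mathcal E(h)-4b. \tag{6}$$

*Inequality (6) uses neither $D$ nor Assumption 3.3.*

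*Proof.* Smoothness gives $0\le c(a-\nabla c(a)/M)\le c(a)-|\nabla c(a)|^2/(2M)$, so

$$|\nabla c|^2\le2Mc. \tag{7}$$

For every $\zeta>0$, the gradient of $\sqrt{c+\zeta}$ thus has norm at most $\sqrt{M/2}$. Letting $\zeta\downarrow0$ gives $|\sqrt{c(a)}-\sqrt{c(a')}|\le\sqrt{M/2}\,|a-a'|$. The first two claims follow, since $|h-h'|\le D$ holds on all of $\Omega$ by continuity.

Let $r'(h)=\mathbb E_{p'}\ell_h$. Minkowski's inequality along a coupling gives $|\sqrt{r'(h)}-\sqrt{r(h)}|\le w$. Hence $r'(h^\star)\le(\sigma+w)^2$ and

$$
r'(h)\ge r(h)-2w\sqrt{r(h)}\ge\sigma^2+\mathcal E(h)-2w\sigma-2w\sqrt{\mathcal E(h)}.
$$

Use $2w\sqrt{\mathcal E}\le\mathcal E/2+2w^2$ and subtract. ∎

**Lemma C.2 (Partitions).** *Let $0<t\le\bar t$. Let $\mathcal A$ be either the partition of $\Omega$ into points or a finite Borel partition into sets of diameter at most $t$. There is a coarser finite Borel partition whose cells have diameter at most $10t$ and mass at least $(t/\eta)^d/N$.*

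*Proof.* Choose a maximal set of centres in $\Omega$ with mutual distances greater than $4t$. It is finite, because the balls of radius $t$ about the centres are disjoint and have mass bounded below.

Assign each cell of $\mathcal A$ to its nearest centre, breaking ties by index, and merge the cells with the same centre. By maximality, each merged cell lies within $5t$ of its centre. A cell that meets the ball of radius $t$ about a centre $z$ lies within $2t$ of $z$. It is then at distance at least $2t$ from every other centre, so it is assigned to $z$. Each merged cell therefore contains a ball of radius $t$ in $\Omega$. ∎

Put $t_j=10^j\eta$ and $\epsilon_j=\epsilon(t_j)=10^{-jd/2}$. If $\eta\le\bar t$, let $J$ be the largest index with $t_J\le\bar t$. Repeated use of Lemma C.2 gives increasingly coarse partitions $\mathcal A_0,\dots,\mathcal A_J$ such that

$$\operatorname{diam}Q\le t_{j+1},\qquad Np(Q)\ge\epsilon_j^{-2}\qquad(Q\in\mathcal A_j).$$

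For every $t\ge\eta$,

$$\sum_{j\ge0}t_j\epsilon_j\exp\!\big(-(t_j/t)^d/64\big)\lesssim v(t)/t. \tag{8}$$

Indeed, $t_j\epsilon_j=\eta10^{j(1-d/2)}$, so the terms with $t_j\le t$ sum to $O(v(t)/t)$ in each of the three cases for $d$. The remaining terms satisfy $t_j\epsilon_j\le(t_j/t)\,t\epsilon(t)$. They contribute $O(t\epsilon(t))$, which is $O(v(t)/t)$ by (4).

**Lemma C.3 (One-sided Deviation).** *Let $s\ge0$, and let $U\ge0$ be a fixed function with $\|U\|\le\bar t$. There is a random variable $V\ge0$ with $\mathbb EV\lesssim v(s)$ such that, almost surely, every 1-Lipschitz $u$ with $0\le u\le U$ on $\Omega$ satisfies*

$$Pu^2-P_Nu^2\le\tfrac12(Pu^2-s^2)_++V.$$

*Proof.* If $\eta>\bar t$, take $V=\eta^2$. Otherwise set $\bar s=\max\{s,\eta\}$ and $\tau=\epsilon(\bar s)/4$.

Let $u_j(x)$ be the infimum of $u$ over the cell of $\mathcal A_j$ containing $x$, and let $u_{J+1}=0$. The functions $f_j=u_j^2-u_{j+1}^2$ are nonnegative and constant on the cells of $\mathcal A_j$. They satisfy

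$$\sum_{j=0}^Jf_j=u_0^2,\qquad 0\le u^2-u_0^2\le2t_1u,\qquad f_j\le2uU_j,$$

where $U_j=t_{j+2}$ for $j<J$ and $U_J=U$. In both cases $\|U_j\|\le t_{j+2}$.

On $Q\in\mathcal A_j$, define $\xi_j=1-P_N\mathbf 1_Q/p(Q)$. Then $(P-P_N)f_j=P(f_j\xi_j)$. Since $\xi_j\le\tau+(\xi_j-\tau)_+$, Cauchy–Schwarz gives

$$
Pu^2-P_Nu^2\le\tau\|u\|^2+\|u\|Z,\qquad Z=2t_1+2\sum_{j=0}^J\big\|U_j(\xi_j-\tau)_+\big\|. \tag{9}
$$

The variable $Z$ does not depend on $u$.

The Chernoff bound for the lower tail of a binomial variable gives $\Pr(\xi_j(x)>y)\le e^{-y^2/(2\epsilon_j^2)}$ for $y\ge0$. Integrating this tail,

$$\mathbb E(\xi_j(x)-\tau)_+^2\le2\epsilon_j^2e^{-\tau^2/(2\epsilon_j^2)}.$$

Since $\tau^2/\epsilon_j^2=(t_j/\bar s)^d/16$, Fubini's theorem, Minkowski's inequality and (8) give

$$(\mathbb EZ^2)^{1/2}\lesssim v(\bar s)/\bar s.$$

Let $y=(\|u\|^2-s^2)_+$. Using $\tau\le1/4$ and $\|u\|\le s+\sqrt y$, we bound the right side of (9) by $y/2+V$, where

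$$V=\tau s^2+sZ+Z^2.$$

By (4), each of these three terms has expectation $O(v(\bar s))$. Finally, $v(\bar s)=v(s)$. ∎

**Lemma C.4 (Multiplier Bound).** *Let $G:\Omega\to\mathcal Y$ be fixed, with $\|G\|\le s$. There is a random variable $V'\ge0$ with $\mathbb EV'\lesssim\phi(s)$ such that, almost surely, every 1-Lipschitz $g:\Omega\to\mathcal Y$ with $\sup|g|\le\bar t$ satisfies*

$$(P-P_N)\langle G,g\rangle\le\|g\|^2+V'.$$

*Proof.* Assume $s>0$, and put $K=(P+P_N)|G|$, so that $\mathbb EK\le2s$. Given a finite partition with cells of mass at least $(t/\eta)^d/N$, define $\Xi=(P-P_N)(G\mathbf 1_Q)/p(Q)$ on each cell $Q$. For every $f$ that is constant on the cells,

$$
(P-P_N)\langle G,f\rangle=P\langle\Xi,f\rangle,\qquad\text{and}\qquad \mathbb E\|\Xi\|^2\le\sum_Q\frac{P(|G|^2\mathbf 1_Q)}{Np(Q)}\le s^2(\eta/t)^d. \tag{10}
$$

*Case $s\le\eta$.* Let $t=(s\eta^d)^{1/(d+1)}$, so that $st=s^2(\eta/t)^d=\phi(s)$. If $t>\bar t$, take $V'=\bar tK$.

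Otherwise use the partition of Lemma C.2 at scale $t$, and let $\bar g$ be the cellwise $p$-average of $g$. Then $|g-\bar g|\le10t$ and $\|\bar g\|\le\|g\|$. Hence

$$(P-P_N)\langle G,g\rangle\le\|g\|^2+\tfrac14\|\Xi\|^2+10tK.$$

By (10), the last two terms have expectation $O(\phi(s))$.

*Case $s>\eta$.* If $\eta>\bar t$, take $V'=\bar tK$ and use $s\eta\le\phi(s)$. Otherwise let $t=t_*(s)$. Let $k$ be the smaller of $J+1$ and the first index $j$ with $t_j\ge t$.

Let $g_j$ and $\Xi_j$ be the cellwise average and the variable $\Xi$ for $\mathcal A_j$, with $g_{J+1}=\Xi_{J+1}=0$. Decompose

$$g=(g-g_0)+\sum_{j<k}(g_j-g_{j+1})+g_k.$$

Here $|g-g_0|\le t_1$, $|g_j-g_{j+1}|\le t_{j+2}$ and $\|g_k\|\le\|g\|$. The claim therefore holds with

$$V'=t_1K+\sum_{j<k}t_{j+2}\|\Xi_j\|+\tfrac14\|\Xi_k\|^2.$$

By (8) and (10), $\mathbb EV'\lesssim s\,v(t)/t+s^2\epsilon(t)^2$. The second term equals $t^2\le\phi(s)$ by (5). If $d<2$, the first term also equals $t^2$. If $d\ge2$, it is at most $v(s)=\phi(s)$, because $t\le s$. ∎

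### C.2 Proof of Theorem 3.1

Write $\mathcal E=\mathcal E(h_S)$ and $F=F_{h_S}$. The optimality of $h_S$ and (6) give

$$\alpha P_NF+\lambda\big(\tfrac12\mathcal E-4b\big)\le0. \tag{11}$$

**Arbitrary classes.** Since $F\ge-\ell_\star$, for $\lambda>0$ we obtain

$$\mathbb E\,\mathcal E\le8b+2\gamma\sigma^2. \tag{12}$$

Next apply Lemma C.3 with $s=\sigma$, $u=\sqrt{\ell_{h_S}}$ and $U=\sqrt{\ell_\star}+\sqrt{M/2}\,D$. Lemma C.1 and (2) verify its hypotheses. We get

$$r(h_S)-\mathcal L_S(h_S)\le\tfrac12\mathcal E+V,\qquad \mathbb EV\lesssim v(\sigma). \tag{13}$$

Equivalently, $P_NF\ge\frac12\mathcal E-V-(P_N-P)\ell_\star$. The last term has mean zero, so (11) gives

$$\mathbb E\,\mathcal E\le8\lambda b+2\alpha\,\mathbb EV.$$

Together with (12), this proves (a).

**Convex classes.** Let $\kappa=M/m\ge1$, and define

$$g=\sqrt{m/8}\,(h_S-h^\star),\qquad G(x)=\sqrt{8/m}\;\nabla_1c(h^\star(x),x).$$

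The function $g$ is 1-Lipschitz, because $2L\sqrt{m/8}\le\Lambda$. It satisfies $|g|\le\bar t$ on $\Omega$ by (2). By (7), $\|G\|\le4\sqrt\kappa\,\sigma$. Strong convexity and smoothness give

$$\langle G,g\rangle+4|g|^2\le F\le\langle G,g\rangle+4\kappa|g|^2 .$$

The segment from $h^\star$ to $h_S$ lies in $\mathcal H$. For $0<t\le1$, smoothness and the optimality of $h^\star$ therefore give $0\le tP\langle G,g\rangle+4\kappa t^2\|g\|^2$. Dividing by $t$ and letting $t\downarrow0$ shows that $P\langle G,g\rangle\ge0$. Consequently

$$4\|g\|^2\le\mathcal E\le4\kappa\big(P\langle G,g\rangle+\|g\|^2\big). \tag{14}$$

Apply Lemma C.3 to $u=|g|$, with $s=0$ and $U=\bar t$. It gives $P_N|g|^2\ge\frac12\|g\|^2-V$ with $\mathbb EV\lesssim\eta^2$. By Lemma C.4 and (14),

$$
P_NF\ge P\langle G,g\rangle+\|g\|^2-4V-V'\ge\frac{\mathcal E}{4\kappa}-4V-V',
$$

where $\mathbb EV'\lesssim\phi(\sigma)$. Substituting in (11) gives the first entry of $\Psi_{\rm c}$. The second entry is (12).

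For the third entry, let $\lambda>0$ and apply Lemma C.4 to $\gamma G$. Since $P\langle G,g\rangle\ge0$,

$$\gamma P_NF\ge P_N\langle\gamma G,g\rangle\ge-\|g\|^2-V''\ge-\tfrac14\mathcal E-V'',$$

with $\mathbb EV''\lesssim\phi(\gamma\sigma)$. Dividing (11) by $\lambda$ gives $\mathcal E\le16b+4V''$. This proves (b).

**Random generators.** Inequality (11) holds for each realization of $(S,p')$ and is linear in $b$. The variables $V,V',V''$ do not involve $p'$. It remains to note that $\mathbb E[w(\sigma+w)]\le\bar w(\sigma+\bar w)$, where $\bar w^2=\mathbb Ew^2$. ∎

### C.3 Proof of Corollary 3.2

The gap is at most $R^\star+\mathcal E$, because losses are nonnegative. It is also at most $\mathcal E/2+V$ by (13). Take expectations and apply Theorem 3.1(a). ∎

## D TECHNICAL PROOFS OF THE LOWER BOUNDS

Distances are now Euclidean, and all constants depend only on $d$. By the rescaling property in Appendix B, we may evaluate the rates with $\eta=N^{-1/d}$ and $w=W$.

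### D.1 The Construction

Let $k=\lceil2d\rceil$, $\delta_j=2^{-j/d}$ and $A=\sum_{j\ge0}\delta_j$. For $t\in(0,1]$, let $j(t)$ be the first index with $\delta_j\le t$, so that $2^{-1/d}t<\delta_{j(t)}\le t$.

Let $\mathbf e_0,\dots,\mathbf e_{k-1}$ be the standard basis of $\mathbb R^k$. For a sequence of signs $\omega=(\omega_0,\omega_1,\dots)$, set

$$z(\omega)=\sum_{j\ge0}\delta_j\,\omega_j\,\mathbf e_{j\bmod k}.$$

Note that $\delta_{j+k}\le\delta_j/4$. If $\omega$ and $\omega'$ first differ at index $j$, it follows that

$$\delta_j\le|z(\omega)-z(\omega')|\le2A\delta_j, \tag{15}$$

where the lower bound comes from coordinate $j\bmod k$.

Let $\mathcal K$ be the image of this map, and let $\mu$ be the law of $z(\omega)$ for independent uniform signs. We regard each $\omega_j$ as a function on $\mathcal K$. Fixing $\omega_0,\dots,\omega_{j-1}$ defines a *cell of level $j$*. It has mass $2^{-j}=\delta_j^d$ and diameter at most $2A\delta_j$.

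Let $I$ be a finite nonempty set of levels, and write $\delta=\max_{j\in I}\delta_j$. For coefficients $|\theta_Q|\le1$, define

$$g_\theta=\sum_{j\in I}\delta_j\,\omega_j\sum_{Q\text{ of level }j}\theta_Q\mathbf 1_Q .$$

The term of level $j$ depends only on $\omega_0,\dots,\omega_j$. By (15), $g_\theta$ is thus $2A$-Lipschitz, and $|g_\theta|\le A\delta$. The functions $\omega_j\mathbf 1_Q$ are orthogonal in $L^2(\mu)$, so $\int g_\theta^2\,d\mu$ is the same for all sign vectors $\theta$.

We take

$$L=D=2A,\qquad\bar\delta=2,\qquad C=\tfrac18(2A)^{-d}.$$

These constants satisfy (2) for $\sigma\le1$. Each real distribution below is of one of two kinds. Either it consists of two equal atoms, or, for every level $j$, each support point lies in a set (cell of level $j$) × {label} of mass at least $\delta_j^d/4$. Assumption 3.3 is clear for the first kind. For the second, use level $j(\rho/(2A))$ for a ball of radius $\rho\le2$.

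We specify hypotheses only on the covariate supports. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Each convex class below is a polytope, so we extend its vertices and take their convex hull. This preserves convexity and changes no risk.

### D.2 Lemmata

**Lemma D.1 (Bias).** *There is a convex problem in $\mathfrak P(\sigma,W)$ on which every minimizer has $\mathcal E(h_S)\ge\lambda b/16$.*

*Proof.* Assume $\lambda W>0$, and place the covariates on one axis. Let $p$ be uniform on the points $(0,\sigma)$ and $(3,0)$. Let $p'$ be uniform on $(W,\sigma+W)$ and $(3,0)$. Then $\mathcal W_2(p,p')\le W$.

Set $a^2=\lambda b/2\le1$. For $\theta\in[0,1]$, let $h_\theta$ take the values $0,\theta W,\theta a$ at $0,W,3$. Then $R^\star=\sigma^2/2$ and $\mathcal E(h_\theta)=a^2\theta^2/2$. Up to a constant, the mixed loss is

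$$\tfrac\lambda2(\sigma+W-\theta W)^2+\pi a^2\theta^2,$$

where $\pi\le1$ is the total weight on $(3,0)$. Its derivative is at most $-\lambda b(1-\theta)+\lambda b\theta$, which is negative for $\theta<1/2$. Every minimizer thus has $\theta\ge1/2$. ∎

**Lemma D.2 (Unseen Cells).** *Theorem 4.2 holds. Moreover, if $\lambda>0$, there is a convex problem in $\mathfrak P(\sigma,W)$ on which every minimizer has $\mathcal E(h_S)\gtrsim\min\{b,\eta(\sigma+\eta)\}$.*

*Proof.* Assume $W>0$. Take the single level $j=j(t)$ with $t=\min\{W/(2A),(2N)^{-1/d}\}$. Then $2^j\ge2N$ and $\delta\asymp\min\{W,\eta\}$. Let $\mathcal H=\{g_\theta:\|\theta\|_\infty\le1\}$, and let every label equal $\sigma+\delta$.

Under $p'$, the covariate has law $\mu$. For a sign vector $\chi=(\chi_Q)$, define $p_\chi$ by choosing a uniform cell $Q$ of level $j$ and then drawing from $\mu$ conditioned on $Q\cap\{\omega_j=\chi_Q\}$. Coupling within cells gives $\mathcal W_2(p_\chi,p')\le2A\delta\le W$. The risk under $p_\chi$ is

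$$r_\chi(g_\theta)=2^{-j}\sum_Q(\sigma+\delta-\delta\theta_Q\chi_Q)^2 .$$

Each square is at least $\sigma^2$, with equality at $\theta=\chi$. At least half of the cells contain no sample point.

Draw $\chi$ uniformly. Given $S$ and the algorithm's randomness, the signs of the unseen cells remain uniform. The square for an unseen cell therefore has conditional mean at least $(\sigma+\delta)^2$. Hence some $\chi$ gives expected excess risk at least

$$\tfrac12\delta(2\sigma+\delta)\gtrsim\min\{b,\eta(\sigma+\eta)\}.$$

For the second claim, fix any $\chi$. The mixed loss is a sum over cells, and an unseen cell contributes $\lambda2^{-j}[(\sigma+\delta)^2+\delta^2\theta_Q^2]$. Every minimizer has $\theta_Q=0$ on such cells, which gives the same bound. ∎

In the last construction the generator is perfect. The class allows a hypothesis to fit noise on one region only if it also makes an error on a second region.

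**Lemma D.3 (Overfitting).** *Let $0<\sigma\le1$ and $\lambda<1$. For a set of levels $I$, put*

$$H=\sum_{j\in I}\delta_j\,\epsilon(\delta_j),\qquad\bar\Gamma=\alpha\sigma H,$$

*and consider the conditions*

$$\text{(C1)}\quad\delta^2\le\sigma H,\qquad\qquad\text{(C2)}\quad\delta^2\min\{1,N\delta^d\}\le\gamma\sigma H.$$

*In each of the following cases there is a problem in $\mathfrak P(\sigma,0)$ on which every choice of minimizer has*

$$\mathbb E\,\mathcal E(h_S)\gtrsim\bar\Gamma+\min\{\eta^2,\bar\Gamma/\lambda\}. \tag{16}$$

*(i) Both (C1) and (C2) hold. In this case the class is convex.*

*(ii) We have $\delta\le\sigma$, and either $|I|=1$ or (C1) holds.*

*Proof.* Let $\mathcal K'$ be a translate of $\mathcal K$ at distance at least 1 from it. With probability $1/2$, draw $z\sim\mu$ and an independent uniform label $y=\pm\sigma$. Otherwise draw $z$ from the translate of $\mu$ and set $y=0$. Call this distribution $p$, and set $p'=p$.

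Let $c_0=1/(16A^2)$. We will choose a level $l$ and an amplitude $a\le\delta_l$. Let $\beta:\mathcal K'\to[0,1]$ be constant on cells of level $l$, with mean $\bar\beta$. Define

$$h_{\theta,\beta}=c_0g_\theta\ \text{ on }\mathcal K,\qquad h_{\theta,\beta}=a\beta\ \text{ on }\mathcal K'.$$

These functions are bounded by 1 and, by (15), are $2A$-Lipschitz. Their risk is $\sigma^2/2+Ph_{\theta,\beta}^2$. Up to a term independent of $(\theta,\beta)$, their mixed loss is

$$-\Gamma(\theta)+\Pi_1(\theta)+\Pi_2(\beta).$$

Here $\Gamma(\theta)=2\alpha P_N(yh_{\theta,\beta})$, and $\Pi_1,\Pi_2\ge0$ are the integrals of $h_{\theta,\beta}^2$ over $\mathcal K$ and $\mathcal K'$ against $\alpha P_N+\lambda P$.

**The gain from fitting noise.** For a cell $Q\subset\mathcal K$ of level $j$, let

$$T_Q=\sum_{i:\,z_i\in Q}\frac{y_i}{\sigma}\,\omega_j(z_i),\qquad Y_j=\frac1N\sum_{Q\text{ of level }j}|T_Q|.$$

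The variable $T_Q$ is a sum of $N$ independent symmetric variables with values in $\{0,\pm1\}$. With $\nu=N2^{-j-1}$, we have $\mathbb ET_Q^2=\nu$ and $\mathbb ET_Q^4\le\nu+3\nu^2$. Hölder's inequality gives $\mathbb E|T_Q|\ge\nu/\sqrt{1+3\nu}$.

Since $\epsilon(\delta_j)^{-2}=\max\{1,2\nu\}$, it follows that $\mathbb EY_j\ge\epsilon(\delta_j)/4$. The bound $Y_j\le1$ and Cauchy–Schwarz give $\mathbb EY_j^2\le\epsilon(\delta_j)^2$.

Over $\|\theta\|_\infty\le1$, the linear function $\Gamma$ is maximized by $\theta^\circ_Q=\operatorname{sign}T_Q$. Its maximum is $\Gamma^*=2c_0\alpha\sigma\sum_{j\in I}\delta_jY_j$. Therefore

$$\mathbb E\Gamma^*\ge\tfrac12c_0\bar\Gamma,\qquad\big(\mathbb E(\Gamma^*)^2\big)^{1/2}\le2c_0\bar\Gamma. \tag{17}$$

**The cost of an error on $\mathcal K'$.** Consider two choices.

1. Take $l=0$, $a^2=c_0\bar\Gamma/8$ and $\beta^\circ\equiv1$. Here $a\le1$, because $H\le A$.
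2. Take $l=j((2N)^{-1/d})$ and $a^2=\min\{\delta_l^2,c_0\bar\Gamma/(8\lambda)\}$. Let $\beta^\circ$ be the indicator of the cells with no sample point. Then $\Pi_2(\beta^\circ)\le\lambda a^2$.

In both cases, $\bar\beta^\circ\ge1/2$ and $\Pi_2(\beta^\circ)\le c_0\bar\Gamma/8$ for every sample. Use the choice with the larger $a$, which does not depend on the sample. To prove (16), it suffices to show that $\mathbb E\,\mathcal E(h_S)\gtrsim a^2$.

**Case (i).** Take the polytope

$$\mathcal H=\big\{h_{\theta,\beta}:\ \|\theta\|_\infty\le\min\{1,2\bar\beta\}\big\}.$$

It contains $0$, so $R^\star=\sigma^2/2$. For each of its members,

$$\mathcal E(h_{\theta,\beta})\ge\tfrac12a^2\bar\beta^2\ge\tfrac18a^2\|\theta\|_\infty^2.$$

Use the convention $\operatorname{sign}0=0$. Then $g_{\theta^\circ}$ vanishes outside the sampled cells of level $\min I$, whose total mass is at most $\min\{1,N\delta^d\}$. Conditions (C1) and (C2) give

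$$\Pi_1(\theta^\circ)\le c_0^2A^2\delta^2\big(\alpha+\lambda\min\{1,N\delta^d\}\big)\le2c_0^2A^2\bar\Gamma=c_0\bar\Gamma/8.$$

Comparing a minimizer $(\hat\theta,\hat\beta)$ with the feasible point $(\theta^\circ,\beta^\circ)$ shows that

$$\|\hat\theta\|_\infty\Gamma^*\ge\Gamma(\hat\theta)\ge\Gamma^*-c_0\bar\Gamma/4.$$

Take expectations and apply Cauchy–Schwarz and (17). This gives $\mathbb E\|\hat\theta\|_\infty^2\ge1/64$, as required.

**Case (ii).** Let $\mathcal H$ consist of $h_{\mathbf 1,0}$ and all $h_{\theta,\beta}$ for which $\theta$ is a sign vector and $\bar\beta\ge1/2$. All sign vectors give the same population risk on $\mathcal K$. Hence $h^\star=h_{\mathbf 1,0}$, and every other member has excess risk at least $a^2/8$. Also $R^\star\le(\sigma^2+\delta^2)/2\le\sigma^2$.

Now use $\operatorname{sign}0=1$. If $|I|=1$, then $g_\theta^2\equiv\delta^2$ for every sign vector, so $\Pi_1(\theta^\circ)=\Pi_1(\mathbf 1)$. Otherwise (C1) gives

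$$\Pi_1(\theta^\circ)-\Pi_1(\mathbf 1)\le\alpha c_0^2A^2\delta^2\le c_0\bar\Gamma/8.$$

Thus $h_S=h^\star$ implies $\Gamma^*-\Gamma(\mathbf 1)\le c_0\bar\Gamma/4$. For every sample we therefore have

$$\Gamma^*-\Gamma(\mathbf 1)\le c_0\bar\Gamma/4+2\Gamma^*\mathbf 1\{h_S\ne h^\star\}.$$

Since $\mathbb E\Gamma(\mathbf 1)=0$, Cauchy–Schwarz and (17) give $\Pr(h_S\ne h^\star)\ge1/256$. ∎

### D.3 Proof of Theorem 4.1

In the notation of (3),

$$\psi(\lambda)\le\lambda b+\min\{b,\alpha\bar v\}+\min\{\alpha\bar v,q\}. \tag{18}$$

It suffices to attain each term, up to a constant, on some problem of the required type. Lemma D.1 attains the first term.

**The second term.** If $\lambda=0$, then $q=\infty$ and the third term dominates it. If $\lambda\ge1/2$, it is at most $2\lambda b$. Now let $0<\lambda<1/2$.

If $\sigma\le\eta$, then $\bar v\le2\eta^2$ and Lemma D.2 applies. If $\sigma>\eta$, then $\gamma\ge1$ and (4) give $q\ge\bar v/2$. The second term is then at most twice the third.

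**A choice of levels.** To attain the third term, we may assume that $\sigma>0$ and $\lambda<1$, since it vanishes otherwise. For $s\in[\eta,1]$, let

$$I_s=\{j(t_*(s)),\dots,j(\eta)\}.$$

This set satisfies

$$\delta\le s,\qquad\delta^2\le sH,\qquad sH\gtrsim\phi(s). \tag{19}$$

The first two relations follow from $\delta\le t_*(s)=s\epsilon(t_*(s))\le s\epsilon(\delta)$. For the third, there are three cases.

- If $d>2$, the finest level gives $sH\gtrsim s\eta$.
- If $d<2$, the coarsest level gives $sH\ge\delta\,t_*(s)\gtrsim t_*(s)^2$.
- If $d=2$, every level contributes $\gtrsim\eta$ to $H$. There are $\gtrsim\log(es/\eta)$ levels, because $t_*(s)=\sqrt{s\eta}$.

**The third term for arbitrary classes.** We apply Lemma D.3(ii).

- If $\sigma\le\eta$, take $I=\{j(\sigma)\}$. Then $\bar\Gamma\asymp\alpha\sigma^2$, and (16) gives the order $\min\{\eta^2,\gamma\sigma^2\}=\min\{\bar v,q\}$.
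- If $\sigma>\eta$ and $d<2$, take the same $I$. Then $\bar\Gamma\gtrsim\alpha\sigma^2\epsilon(\sigma)=\alpha\bar v$.
- If $\sigma>\eta$ and $d\ge2$, take $I=I_\sigma$. By (19), (C1) holds and $\bar\Gamma\gtrsim\alpha\phi(\sigma)=\alpha\bar v$.

This proves (a).

**The third term for convex classes.** We apply Lemma D.3(i). Let $s=\min\{1,\gamma\}\sigma$, and note that $s\le2\alpha\sigma$.

If $s\ge\eta$, take $I=I_s$. By (19), both (C1) and (C2) hold, and

$$\bar\Gamma\ge\tfrac12sH\gtrsim\phi(s)=\min\{\phi(\sigma),\phi(\gamma\sigma)\}\ge\tfrac12\min\{\bar v,q\}.$$

If $s<\eta$, take $I=\{j(t)\}$, where

$$t=\min\big\{\sigma,(\gamma\sigma\eta^d)^{1/(d+1)}\big\}<\eta.$$

Then $H=\delta$. Conditions (C1) and (C2) reduce to $\delta\le\sigma$ and $\delta^{d+1}\le\gamma\sigma\eta^d$, which both hold. Thus (16) gives the order

$$\min\{\eta^2,\gamma\sigma t\}=\min\{\eta^2,\gamma\sigma^2,\phi(\gamma\sigma)\}=\min\{\eta^2,q\}.$$

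For the first equality, note that $(\gamma\sigma)^{(d+2)/(d+1)}\eta^{d/(d+1)}$ equals $\phi(\gamma\sigma)$ when $\gamma\sigma\le\eta$, and that both exceed $\eta^2$ otherwise.

Finally, $s<\eta$ means that $\sigma<\eta$ or $\gamma\sigma<\eta$. In either case $\min\{\bar v,q\}\le2\eta^2$, so $\min\{\eta^2,q\}\ge\frac12\min\{\bar v,q\}$. This proves (b). ∎

## E PROOF OF THEOREM 5.1

Let $h^\star$ now minimize $r^\star$. Write $\mathcal E=r^\star(h_S)-\sigma^2$ and $F=\ell_{h_S}-\ell_\star$. The transport argument of Lemma C.1, started from $p^\star$, gives

$$PF\ge\tfrac12\mathcal E-4b_0,\qquad\mathbb E_{p'}F\ge\tfrac12\mathcal E-4b_1,\qquad s:=(P\ell_\star)^{1/2}\le\sigma+w_0.$$

So (11) holds with $b_1$ in place of $b$. Using $F\ge-\ell_\star$ yields $\mathbb E\,\mathcal E\le8b_1+2\gamma(\sigma+w_0)^2$, which is the second entry.

For the first entry, apply Lemma C.3 with this $s$ and $U=\sqrt{\ell_\star}+\sqrt{M/2}\,D$. It gives

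$$P_NF\ge PF-\tfrac12(PF)_+-V-(P_N-P)\ell_\star .$$

The map $y\mapsto y-y_+/2$ is increasing, so $PF-\frac12(PF)_+\ge\frac14\mathcal E-4b_0$. Also

$$\mathbb EV\lesssim v(\sigma+w_0)\lesssim v(\sigma)+w_0^2,$$

as one sees by separating the cases $w_0\le\sigma$ and $w_0>\sigma$. Substitute these bounds in (11) and take expectations. ∎

## F EXPANDED RELATED WORK

**Synthetic Data.** The model, the assumptions and the problem of the optimal ratio come from Shidani et al. (2026). Abeykoon et al. (2026) bound the risk of augmented training by a Rademacher term plus a term linear in $\mathcal W_1$. Qi et al. (2026) prove $\mathcal W_1$ bounds for mixed training under a variance condition and assumed estimation rates. They also allow the generator to reuse the real sample. Jain et al. (2024) derive scaling laws for weighted training in several specific models, and Li and Zou (2026) give upper and lower bounds for SGD in linear regression. Our contribution is the exact order at every weight over the whole Lipschitz framework.

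**Domain Adaptation and Transfer Learning.** Ben-David et al. (2010) analyze weighted empirical risk minimization by uniform convergence, and Redko et al. (2017) give a Wasserstein version. Hanneke and Kpotufe (2019) show, in a classification setting, that the minimax transfer rate is the better of the two single-source rates. Theorem 4.2 establishes the same phenomenon here for $d>2$.

**Generalization Bounds.** Srebro et al. (2010) use inequality (7) to obtain rates that improve as the optimal risk decreases. Zhou et al. (2023) isolate the Lipschitz property of the root loss. The link between root risk and quadratic transport cost appears for linear regression in Blanchet et al. (2019). Our partitions follow the multiscale method of Dudley (1969) and Weed and Bach (2019). The split into a one-sided quadratic term and a multiplier term follows Mendelson (2015), and the quadratic offset in Lemma C.4 follows Liang et al. (2015).

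**Lower Bounds for Least Squares.** Birgé and Massart (1993) construct classes on which least squares is suboptimal, and Chatterjee (2014) gives a convex example. Rakhlin et al. (2017) establish $N^{-1/d}$ as the worst-case regret rate for classes with entropy exponent $d>2$. Hiding an error on unsampled coordinates, as in Lemma D.3, is an idea used by Shalev-Shwartz et al. (2010).

For real data alone, with fixed Gaussian noise and the full Lipschitz class on a cube, Wang (2026) obtains the exact rates $N^{-2/3}$, $\sqrt{\log N/N}$ and $N^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$. The powers of $N$ in $\Psi_{\rm c}(0)$ at fixed noise agree with these, and we do not claim those powers as new. Our logarithm at $d=2$ is larger, and it is attained on a Cantor support, which Assumption 3.3 permits and Wang's setting does not.
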